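# A Corrected Rank Criterion, with a Short Proof, for Structure Identifiability of an NDS with Descriptor Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Yin state a rank criterion for global structure identifiability of a regular networked dynamic system (NDS) with descriptor subsystems. This paper shows that their main theorem is false as stated: its test matrix never has any rows, although identifiable systems satisfy its assumptions. A corrected criterion is proved under an additional subspace inclusion. The proof uses two feedback identities and a dimension count, and needs no Smith form or coprime factorization. The inclusion holds whenever the transfer matrix from external inputs to internal outputs has full normal row rank, and in that case their criterion is recovered. Some restriction is unavoidable. Under the original assumptions, no test built from arithmetic operations and zero tests decides global identifiability, and the problem is coNP-hard. Their reconstructibility theorem for a well-posed NDS is correct, and a short proof of it is included.

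**Index Terms:** descriptor system, global identifiability, networked dynamic system, rank condition.

## I. Introduction

The interactions inside a network are often harder to measure than the dynamics of its parts. Before estimating them from external signals, one should know whether these signals determine them. A rank condition on a constant matrix is an attractive answer, especially if its null space describes all the remaining ambiguity.

Several such conditions are known. For state space networks with all node outputs measured, van Waarde, Tesi and Camlibel [2, Theorem 2] subtract two transfer function matrices (TFMs) and arrive at the constant kernel of a Kronecker product. Theirs is the shortest related argument known to us, and we build on it. Zhou [3] treats, among other cases, subsystems with no path from internal inputs to internal outputs. In [4] he uses finitely many frequency samples under a full row rank assumption. For networks whose edges are unknown transfer functions, Legat and Hendrickx [5] decide generic local identifiability by a Kronecker product, and Hansson [6] shows that this property does not imply generic global identifiability.

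Zhou and Yin [1] address the situation in which both excitation and measurement are rank deficient. Their main result, Theorem 2 together with its preliminary form Theorem 1, gives a criterion through Smith-McMillan forms, coprime factorizations and a further Smith form. All references to [1] and [3] concern their arXiv versions.

**That result is false, so it cannot be proved at its stated strength.** This paper establishes the following instead.

- Subsystems with three states refute both theorems (Proposition 1).
- Under regularity and a subspace inclusion A4), the intended conclusions hold with a different constant matrix and have a short proof (Theorem 1). The correct one-sided criterion of [1] is recovered with its original matrix (Corollary 2).
- For a regular NDS, A4) holds exactly when a null space description of the ambiguity remains valid after adding any subsystem without an internal input-output path (Theorem 2).
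- Under the assumptions of [1] alone, no other matrix computed by the same algebraic means can repair the theorem (Corollary 4).

Section II describes the model. Section III contains the counterexample and the corrected criterion, and Section IV specializes the latter. Section V gives the limits of rank conditions, Section VI treats reconstruction, and Sections VII and VIII give examples and conclusions. The theorems are proved in the appendix. No result of [1] is used.

For a real rational matrix, $\ker$ and $\operatorname{im}$ denote the null space and column space over the field $\mathbb R(\lambda)$. Full normal row/column rank (FNRR/FNCR) refers to this field, and full row/column rank (FRR/FCR) to constant matrices. The symbols $\operatorname{diag}$, $\operatorname{col}$, $\operatorname{vec}$ and $\otimes$ denote block diagonal arrangement, vertical stacking, vectorization and the Kronecker product. The argument $\lambda$ is often omitted, and $\epsilon=1/\lambda$.

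## II. Problem Formulation and Preliminaries

The NDS has $N$ subsystems, of which the $i$-th is

$$
\begin{bmatrix}E(i)\delta(x(t,i))\\ z(t,i)\\ y(t,i)\end{bmatrix}
=\begin{bmatrix}A_{xx}(i)&B_{xv}(i)&B_{xu}(i)\\ C_{zx}(i)&D_{zv}(i)&D_{zu}(i)\\ C_{yx}(i)&D_{yv}(i)&D_{yu}(i)\end{bmatrix}
\begin{bmatrix}x(t,i)\\ v(t,i)\\ u(t,i)\end{bmatrix}.
$$

All matrices are real, $E(i)$ is square and possibly singular, and $\delta$ is the time derivative or the forward shift. The signals $u,y$ are external, and $v,z$ are internal. Dropping the index $i$ means stacking signals and arranging matrices block diagonally. The dimension of a stacked signal $\star$ is $m_\star$, with $m_v,m_z\ge1$. The subsystems are coupled by

$$v=\Phi z,$$

in which the real matrix $\Phi$ is the subsystem connection matrix (SCM).

The subsystems are regular if $\det(\lambda E-A_{xx})\not\equiv0$. They then have block diagonal TFMs

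$$G_{ab}=D_{ab}+C_{ax}(\lambda E-A_{xx})^{-1}B_{xb},\qquad a\in\{y,z\},\quad b\in\{u,v\}.$$

In the variables $(x,v)$, the whole NDS has the pencil and determinant

$$
M_\Phi=\begin{bmatrix}\lambda E-A_{xx}&-B_{xv}\\-\Phi C_{zx}&I-\Phi D_{zv}\end{bmatrix},\qquad
\chi_\Phi=\det M_\Phi=\det(\lambda E-A_{xx})\det(I-\Phi G_{zv}).
$$

It is regular if $\chi_\Phi\not\equiv0$. The set $\mathscr S$ of such SCMs is open, and on it both $I-\Phi G_{zv}$ and $I-G_{zv}\Phi$ are invertible over $\mathbb R(\lambda)$.

The assumptions of [1] are as follows.

- **A1)** Every subsystem is regular, and the SCMs considered belong to $\mathscr S$.
- **A2)** $G_{zu}$ is not of FNRR, and $G_{yv}$ is not of FNCR.
- **A3)** $G_{zu}$ is of FNRR, and $G_{yv}$ is not of FNCR.

Assumption A1) is in force in Sections III to V. As in [1], signals are understood to have Laplace or $\mathcal Z$ transforms. When two SCMs are compared, an initial state and an input are admissible if they give a trajectory for both.

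**Definition 1.** Two SCMs are *differentiable* if, for every admissible initial state, some admissible input makes their external outputs differ. The *undifferentiable region* $\mathscr U(\Phi_0)$ consists of the SCMs in $\mathscr S$ that are not differentiable from $\Phi_0$. The structure is *globally identifiable at* $\Phi_0$ if $\mathscr U(\Phi_0)=\{\Phi_0\}$. It is *locally identifiable at* $\Phi_0$ if $\Phi_0$ is isolated in $\mathscr U(\Phi_0)$.

## III. NDS Structure Identifiability

The closed-loop TFMs from $u$ to $z$ and from $u$ to $y$ are

$$Z_\Phi=(I-G_{zv}\Phi)^{-1}G_{zu},\qquad H_\Phi=G_{yu}+G_{yv}\Phi Z_\Phi .$$

The following reduction is standard [1]–[3].

**Lemma 1.** An SCM $\Phi\in\mathscr S$ belongs to $\mathscr U(\Phi_0)$ if and only if $H_\Phi=H_{\Phi_0}$.

**Proof.** Equal TFMs give equal outputs from $x(0)=0$. Conversely, let $(H_\Phi-H_{\Phi_0})e\ne0$ for a real vector $e$. For large $k$, the input $\tilde u$ with transform $\lambda^{-k}e$ produces in both networks signals with transforms $O(\lambda^{-2})$. These are ordinary trajectories starting from $x(0)=0$. Hence, if $u$ is admissible for some initial state, so is $u+\tilde u$. The output differences under these two inputs differ by a nonzero signal, so one of them is nonzero. ◇

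Fix $\Phi_0\in\mathscr S$, and insert an auxiliary signal $w$ by setting $v=\Phi_0z+w$. Then $v=(I-\Phi_0G_{zv})^{-1}(\Phi_0G_{zu}u+w)$, and therefore

$$y=H_{\Phi_0}u+Pw,\qquad z=Z_{\Phi_0}u+Ww,\tag{1}$$

in which

$$P=G_{yv}(I-\Phi_0G_{zv})^{-1},\qquad W=G_{zv}(I-\Phi_0G_{zv})^{-1}.$$

Changing the SCM to $\Phi=\Phi_0+\Delta\in\mathscr S$ amounts to setting $w=\Delta z$. This gives the two feedback identities

$$H_\Phi=H_{\Phi_0}+P\Delta Z_\Phi,\qquad Z_\Phi=Z_{\Phi_0}+W\Delta Z_\Phi.\tag{2}$$

The definitions of $P$ and $W$ also show that

$$\ker P=(I-\Phi_0G_{zv})\ker G_{yv},\qquad W\ker P=G_{zv}\ker G_{yv}.\tag{3}$$

We first examine the criterion of [1]. Let $F$ be the block diagonal matrix of the inverses of the right unimodular factors in the Smith-McMillan forms of the $G_{yv}(\lambda,i)$. Blockwise, take right coprime fractions $G_{zv}=N_rD_r^{-1}$ and $D_r^{-1}F=R+Q\Omega^{-1}$, with $R$ polynomial and $Q\Omega^{-1}$ strictly proper. The matrices of [1] are $X=D_r(R\Omega+Q)$ and $Y=N_r(R\Omega+Q)$. Since $R\Omega+Q=D_r^{-1}F\Omega$,

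$$X-\Phi_0Y=(I-\Phi_0G_{zv})F\Omega.\tag{4}$$

Let $r$ be the normal rank of this matrix, and $U(\lambda)$ the left unimodular factor of its Smith form. The constant matrix $U^{[iv,2]}_{\Phi_0}$ stacks the coefficients of the last $m_v-r$ rows of $U^{-1}(\lambda)$. These rows annihilate exactly the column space of (4). So, for a real vector $\eta$,

$$U^{[iv,2]}_{\Phi_0}\eta=0\iff\eta\in(I-\Phi_0G_{zv})\operatorname{im}F.\tag{5}$$

Under A1) and A2), it is asserted in [1] that each of the following is equivalent to global identifiability at $\Phi_0$.

- *[1, Theorem 1]:* For every real $\eta\neq0$, the equation $(X-\Phi_0Y)\alpha=\eta$ has no polynomial solution $\alpha$, even of infinite degree.
- *[1, Theorem 2]:* The matrix $U^{[iv,2]}_{\Phi_0}$ is of FCR.

However, all three factors in (4) are square and nonsingular. Thus $r=m_v$, so $U^{[iv,2]}_{\Phi_0}$ has no rows and is never of FCR.

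**Proposition 1.** For every $N\ge1$, there is an NDS that satisfies A1) and A2), is globally identifiable at every SCM, and violates both conditions above.

**Proof.** Let each subsystem be

$$\delta(x_1)=u,\quad\delta(x_2)=x_1,\quad\delta(x_3)=v_2,\qquad z=\operatorname{col}\{u,x_2\},\quad y=v_1+x_3.$$

Its TFMs are

$$G_{yv}(\lambda,i)=[1\;\;\epsilon],\quad G_{zu}(\lambda,i)=[1\;\;\epsilon^2]^T,\quad G_{zv}(\lambda,i)=0,\quad G_{yu}(\lambda,i)=0.\tag{6}$$

Every SCM is regular, and A2) holds. If $[\phi_{kl}]$ is the $(i,j)$ block of $\Phi$, then the $(i,j)$ entry of $H_\Phi$ is

$$\phi_{11}+\phi_{21}\epsilon+\phi_{12}\epsilon^2+\phi_{22}\epsilon^3 .$$

Hence $H_\Phi$ determines $\Phi$.

The second condition fails, as it always does. For the first, $N_r=0$ and coprimeness make $D_r$ unimodular. Then $Q=0$, which makes $\Omega$ unimodular. So (4) is unimodular, and the equation has a polynomial solution for every $\eta$. ◇

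**Remark 1.** In the proof of [1, Theorem 1], a rational matrix $\Pi_2$ is introduced through a relation that ties it to $G_{zu}$ and to the competing SCM. It is afterwards treated as arbitrary. This step discards the equation that was to be solved.

We now correct the criterion. By (2), the equation to be solved is $P\Delta Z_\Phi=0$, which is nonlinear because $Z_\Phi$ depends on $\Delta$. Only the column space of $Z_\Phi$ matters, however, and the following assumption keeps that space fixed on the solutions.

- **A4)** $\;G_{zv}\ker G_{yv}\subseteq\operatorname{im}Z_{\Phi_0}$.

In words, whatever an unobserved internal input can do to $z$, an external input can also do.

Choose distinct real numbers $\lambda_0,\dots,\lambda_{2m_x}$ that are not zeros of $\chi_{\Phi_0}$, and define

$$\Gamma(\Phi_0)=\operatorname{col}\left\{Z_{\Phi_0}^T(\lambda_k)\otimes P(\lambda_k)\,\big|_{k=0}^{2m_x}\right\}.$$

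**Lemma 2.** A real matrix $\Delta$ satisfies $P\Delta Z_{\Phi_0}=0$ if and only if $\Gamma(\Phi_0)\operatorname{vec}\Delta=0$.

**Proof.** The second equation says that $P\Delta Z_{\Phi_0}$ vanishes at every $\lambda_k$. Each TFM in (1) has the form $D'+C'M_{\Phi_0}^{-1}B'$ with constant $B',C',D'$. Only $m_x$ rows of $M_{\Phi_0}$ can contain $\lambda$, so its minors have degree at most $m_x$. Hence $\chi_{\Phi_0}^2P\Delta Z_{\Phi_0}$ is polynomial of degree at most $2m_x$, and it is zero if it vanishes at $2m_x+1$ points. ◇

**Theorem 1.** Assume A1), and assume A4) at $\Phi_0$. Then

$$\mathscr U(\Phi_0)=\{\Phi\in\mathscr S\mid\Gamma(\Phi_0)\operatorname{vec}(\Phi-\Phi_0)=0\}.\tag{7}$$

Moreover, global identifiability at $\Phi_0$, local identifiability at $\Phi_0$, and FCR of $\Gamma(\Phi_0)$ are equivalent.

**Remark 2.** Under A1) alone, a local statement survives by the usual Jacobian argument, as in [5]. The degree count of Lemma 2 shows that the samples $H_\Phi(\lambda_k)$ determine $H_\Phi$ among SCMs with all $\chi_\Phi(\lambda_k)\ne0$. By (2), the Jacobian of this sampling map is $\Gamma$. Being rational in the SCM, it has constant rank near almost every point. By the constant rank theorem, FCR of $\Gamma(\Phi_0)$ always implies local identifiability, and the converse holds for almost every $\Phi_0$.

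## IV. Some Particular Situations

Assumption A4) can often be checked one subsystem at a time.

**Corollary 1.** Under A1), Theorem 1 applies at every $\Phi_0\in\mathscr S$ if either of the following holds.

- (a) $\operatorname{im}G_{zv}(\lambda,i)\subseteq\operatorname{im}G_{zu}(\lambda,i)$ for all $i$.
- (b) $\ker G_{yv}(\lambda,i)\subseteq\ker G_{zv}(\lambda,i)$ for all $i$.

**Proof.** Under (a), the invertible matrix $I-G_{zv}\Phi_0$ maps $\operatorname{im}G_{zu}$ into itself, hence onto itself. So $\operatorname{im}Z_{\Phi_0}=\operatorname{im}G_{zu}\supseteq\operatorname{im}G_{zv}$. Under (b), the left side of A4) is zero. ◇

Case (a) includes FNRR of $G_{zu}$, and case (b) includes FNCR of $G_{yv}$. Theorem 1 therefore covers every regular NDS outside A2), as well as systems inside it, such as (6).

Under A3), the construction of [1] keeps only those columns of $F$ that form a basis of $\ker G_{yv}$. The resulting constant matrix is denoted $\widehat U^{[iv,2]}_{\Phi_0}$. Its criterion [1, Corollary 1] is correct, and only the first identity in (2) is needed to prove it.

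**Corollary 2.** Under A1) and A3),

$$\mathscr U(\Phi_0)=\{\Phi\in\mathscr S\mid\widehat U^{[iv,2]}_{\Phi_0}(\Phi-\Phi_0)=0\}.$$

The structure is globally identifiable at $\Phi_0$ if and only if $\widehat U^{[iv,2]}_{\Phi_0}$ is of FCR.

**Proof.** As $Z_\Phi$ is of FNRR, $H_\Phi=H_{\Phi_0}$ is equivalent to $P\Delta=0$. The derivation of (4) and (5) applies unchanged, now with $\operatorname{im}F=\ker G_{yv}$. By (3), $P\Delta=0$ is thus equivalent to $\widehat U^{[iv,2]}_{\Phi_0}\Delta=0$. The last claim follows because $\mathscr S$ is open. ◇

Known entries and linear relations among the entries of the SCM can also be included.

**Corollary 3.** Let $\Phi(\theta)=\Phi^{[0]}+\sum_{k=1}^s\theta_k\Phi^{[k]}$, in which $\theta$ ranges over the real vectors with $\Phi(\theta)\in\mathscr S$. Assume A1), and assume A4) at $\Phi_0=\Phi(\theta^0)$. Then $H_{\Phi_0}$ determines $\theta^0$ if and only if $\Gamma(\Phi_0)[\operatorname{vec}\Phi^{[1]}\;\cdots\;\operatorname{vec}\Phi^{[s]}]$ is of FCR.

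**Proof.** Substitute $\Phi-\Phi_0=\sum_k(\theta_k-\theta_k^0)\Phi^{[k]}$ into (7), and use the openness of the parameter set. ◇

## V. Limits of Rank Conditions

Assumption A4) is not claimed to be necessary for identifiability. It is, however, the exact condition for a description like (7) to persist when the network is enlarged in the following way. Call an *extension* an NDS obtained by adding one regular subsystem with $G_{zv}(\lambda,N+1)=0$.

**Theorem 2.** Assume A1). Then A4) holds at $\Phi_0$ if and only if, in every extension, the undifferentiable region of $\operatorname{diag}\{\Phi_0,0\}$ is the intersection of an affine subspace with the set of regular SCMs.

Without A4), identifiability can express any system of homogeneous quadratic equations. Quadratic equations were used in [7] to prove hardness of identification for linear structural causal models, with a different construction.

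**Theorem 3.** Let $S_1,\dots,S_q$ be real symmetric $n\times n$ matrices, with $n,q\ge1$. There is an NDS satisfying A1) and A2) that is globally identifiable at $\Phi_0=0$ if and only if

$$\xi^TS_1\xi=\dots=\xi^TS_q\xi=0\tag{8}$$

has no nonzero real solution. Its dimensions are polynomial in $n$ and $q$. Each entry of its system matrices is $0$, $1$ or an entry of some $S_k$, in an explicit pattern depending only on $n$ and $q$.

**Corollary 4.** Consider the problem of deciding global identifiability at a given SCM under A1) and A2).

- (a) It cannot be solved by any terminating procedure that uses only finitely many real constants, the four arithmetic operations and tests for equality with zero.
- (b) For rational data, it is coNP-hard.

**Proof.** (a) Take $q=1$ and $S_1=\operatorname{diag}\{1,\tau\}$. The NDS is identifiable exactly when $\tau>0$. The constants of a given procedure generate a countable field $\mathbb K$, so we may choose $\tau>0$ transcendental over $\mathbb K$. The automorphism $\tau\mapsto-\tau$ of $\mathbb K(\tau)$ preserves every operation and every zero test. The procedure therefore returns the same answer for $\tau$ and $-\tau$, and one of these answers is wrong.

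(b) Given positive integers $a_1,\dots,a_n$, take the forms $\xi_j^2-\xi_1^2$ for $2\le j\le n$, together with $(\sum_ja_j\xi_j)^2$. They have a nonzero common real zero exactly when $\sum_j\pm a_j=0$ for some choice of signs. This is the partition problem, which is NP-complete [8]. ◇

Smith forms, Smith-McMillan forms, coprime fractions and ranks are computed by Euclidean division and Gaussian elimination, which fall under (a). No rearrangement of these tools can therefore give a correct criterion under A1) and A2) alone.

## VI. SCM Reconstruction

In this section, $\Phi$ ranges over the well-posed SCMs, that is, those with $I-\Phi D_{zv}$ invertible. Eliminating $v$ and $z$ gives

$$
\begin{bmatrix}E\delta(x)\\y\end{bmatrix}
=\left(\begin{bmatrix}A_{xx}&B_{xu}\\C_{yx}&D_{yu}\end{bmatrix}+K(I-\Phi D_{zv})^{-1}\Phi L\right)\begin{bmatrix}x\\u\end{bmatrix},\tag{9}
$$

in which $K=\operatorname{col}\{B_{xv},D_{yv}\}$ and $L=[C_{zx}\;\;D_{zu}]$. The structure is *reconstructible* if distinct SCMs give distinct system matrices in (9). The next statement is the reconstructibility theorem of [1], at full strength. Our proof keeps its change of variable but needs neither its singular value decompositions nor its perturbation estimates.

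**Theorem 4.** The structure of a well-posed NDS is reconstructible if and only if $K$ is of FCR and $L$ is of FRR.

## VII. Numerical Examples

Consider first the circuit example of [1], which has two identical subsystems and satisfies A3). In each subsystem, $\ker G_{yv}(\lambda,i)$ is spanned by $(1,-2)^T$, and $G_{zv}(\lambda,i)$ maps this vector to $\gamma=2-1/(\lambda+3)$. The only nonzero entry of $\Phi_0$ is a $1$ in position $(3,1)$. By (3), $\ker P$ is spanned by

$$(1,-2,-\gamma,0)^T\quad\text{and}\quad(0,0,1,-2)^T.$$

Since $\gamma$ is not constant, its constant vectors are the real multiples of $(0,0,1,-2)^T$. This agrees with the null space of the matrix computed in [1].

Next, take $N=1$ in (6), but set $G_{zv}=\operatorname{diag}\{0,\epsilon+\epsilon^2\}$. With $d=\det\Phi$,

$$H_\Phi=\frac{\phi_{11}+(\phi_{21}-d)\epsilon+(\phi_{12}-d)\epsilon^2+\phi_{22}\epsilon^3}{1-(\epsilon+\epsilon^2)\phi_{22}}.$$

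This vanishes exactly when $\phi_{11}=\phi_{22}=0$ and $\phi_{12}=\phi_{21}=d=-d^2$. Hence

$$\mathscr U(0)=\left\{0,\begin{bmatrix}0&-1\\-1&0\end{bmatrix}\right\}.$$

At $\Phi_0=0$, the matrices $P$ and $Z_0$ are the same as for (6), so $\Gamma(0)$ is of FCR. The structure is locally but not globally identifiable, and A4) cannot be dropped from Theorem 1.

This system and (6) also share $G_{yv}$ and $G_{zu}$. An unrestricted criterion depending on these two TFMs alone, as stated in [3, Corollary 1], therefore cannot hold either.

## VIII. Concluding Remarks

The main identifiability theorem of [1] is false, and under its assumptions no rank test of the same algebraic kind can replace it. For a regular NDS satisfying A4), its three intended conclusions hold: a constant rank test, a null space description of the undifferentiable region, and the equivalence of local and global identifiability. It remains of interest to find efficiently decidable classes of networks whose undifferentiable regions are not affine.

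## Appendix: Proof of Some Technical Results

**Proof of Theorem 1.** Let $\Phi=\Phi_0+\Delta\in\mathscr S$ and $\mathcal V=\operatorname{im}Z_{\Phi_0}$. By (3), A4) says that $W\ker P\subseteq\mathcal V$. We show that each of the equations

$$P\Delta Z_\Phi=0,\qquad P\Delta Z_{\Phi_0}=0$$

forces $\operatorname{im}Z_\Phi=\mathcal V$, and hence implies the other.

If the first holds, the columns of $Z_\Phi=Z_{\Phi_0}+W\Delta Z_\Phi$ lie in $\mathcal V$. They span it, because $Z_\Phi$ and $Z_{\Phi_0}$ both have the normal rank of $G_{zu}$.

If the second holds, the invertible matrix

$$I-W\Delta=(I-G_{zv}\Phi_0)^{-1}(I-G_{zv}\Phi)$$

maps $\mathcal V$ into itself, hence onto itself. By (2), $Z_\Phi=(I-W\Delta)^{-1}Z_{\Phi_0}$, so its column space is $\mathcal V$.

By (2) and Lemma 1, the first equation means $\Phi\in\mathscr U(\Phi_0)$. By Lemma 2, the second means $\Gamma(\Phi_0)\operatorname{vec}\Delta=0$. This proves (7). If $\Gamma(\Phi_0)$ is of FCR, the region is $\{\Phi_0\}$. Otherwise it contains a segment through $\Phi_0$, because $\mathscr S$ is open. ◇

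**Proof of Theorem 2.** At $\operatorname{diag}\{\Phi_0,0\}$, all matrices in A4) split into an old block and a new block, and the new block of $G_{zv}$ is zero. So A4) passes to every extension, and Theorem 1 applies.

Suppose that A4) fails. By (3), there are a rational column $f$ and a rational row $g$ with

$$Pf=0,\qquad gZ_{\Phi_0}=0,\qquad gWf\ne0.$$

After multiplication by a power of $\epsilon$, both are strictly proper. Add a state space subsystem with $z'=fu'$ and $y'=gv'$, and consider the couplings

$$v=\Phi_0z+az',\qquad v'=bz,\qquad a,b\in\mathbb R.$$

All of them are regular, since the extended matrix $I-\Phi G_{zv}$ is block triangular with diagonal blocks $I-\Phi_0G_{zv}$ and $I$. Taking $w=afu'$ in (1) gives

$$y=H_{\Phi_0}u,\qquad y'=ab\,(gWf)\,u'.$$

The coupling $(a,b)$ is thus undifferentiable from $(0,0)$ exactly when $ab=0$. The region contains $(1,0)$ and $(0,1)$ but not their regular midpoint, so it is not of the stated form. ◇

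**Proof of Theorem 3.** Following the idea of Erdős and Turán [9] for sets with distinct sums, put $d_j=j+(2n+1)j^2$ for $0\le j\le n$. Dividing $d_i+d_j$ by $2n+1$ recovers $i+j$ and $i^2+j^2$, and therefore the unordered pair $\{i,j\}$. Let

$$p=\operatorname{col}\{\epsilon^{d_j}|_{j=0}^n\},\qquad h=2d_n+1.$$

For every real $(n+1)\times(n+1)$ matrix $J$, the polynomial $p^TJp$ in $\epsilon$ has degree below $h$. It vanishes if and only if $J$ is skew-symmetric.

Put $\bar S_k=\operatorname{diag}\{0,S_k\}$, and take one subsystem with

$$G_{yu}=0,\qquad G_{zu}=p,\qquad G_{yv}=p^T,\qquad G_{zv}=\sum_{k=1}^q\epsilon^{(q+k-1)h}\bar S_k.$$

To realize it with $E=I$, pass $u$ and each component of $v$ through a chain of $2qh$ integrators or delays, and read $y$ and $z$ from these chains. This gives the stated dimensions and entries. Every SCM is regular because $G_{zv}$ is strictly proper. Assumption A2) holds because $p$ is a single column with at least two rows.

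We have $H_0=0$, and expansion in powers of $\epsilon$ gives

$$H_\Phi=p^T\Phi p+\sum_{k=1}^q\epsilon^{(q+k-1)h}\,p^T\Phi\bar S_k\Phi p+O(\epsilon^{2qh}).$$

The $q+1$ displayed terms occupy disjoint ranges of powers, all below $2qh$.

Suppose $H_\Phi=0$ with $\Phi\ne0$. Then $\Phi$ and every $\Phi\bar S_k\Phi$ are skew-symmetric. But $\Phi\bar S_k\Phi=-\Phi^T\bar S_k\Phi$ is also symmetric, so it is zero. A nonzero skew-symmetric matrix has a nonzero entry below its first row. Hence some column of $\Phi$ has the form $\operatorname{col}\{c,\xi\}$ with $0\neq\xi\in\mathbb R^n$. The corresponding diagonal entry of $\Phi^T\bar S_k\Phi$ is $\xi^TS_k\xi$, so $\xi$ solves (8).

Conversely, let $\xi\ne0$ solve (8), and put

$$\Phi=\begin{bmatrix}0&-\xi^T\\\xi&0\end{bmatrix}\neq0.$$

Then $\Phi\bar S_k\Phi=\operatorname{diag}\{-\xi^TS_k\xi,0\}=0$ for every $k$. Thus $\Phi G_{zv}\Phi=0$, and $H_\Phi=p^T\Phi p=0$. Lemma 1 gives the claim. ◇

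**Proof of Theorem 4.** Put $\Pi=(I-\Phi D_{zv})^{-1}\Phi$, so that $I+\Pi D_{zv}=(I-\Phi D_{zv})^{-1}$. The map $\Phi\mapsto\Pi$ is a bijection from the well-posed SCMs onto the nonempty open set on which $I+\Pi D_{zv}$ is invertible, with inverse $\Phi=(I+\Pi D_{zv})^{-1}\Pi$.

By (9), reconstructibility means that $\Pi\mapsto K\Pi L$ is injective on this set. A linear map is injective on a nonempty open set exactly when its kernel is zero. Its matrix $L^T\otimes K$ has rank $\operatorname{rank}K\cdot\operatorname{rank}L$, which equals $m_vm_z$ exactly when $K$ is of FCR and $L$ is of FRR. ◇
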